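# Estimating the Optimism Itself: An Exponential Law for Least Squares and Self-Stable Classifiers

Claude

*Autonomous unpublished manuscript*

The optimism of a fitted rule is the amount by which its true prediction error exceeds its apparent error. Efron (2004) asked whether the realized optimism, rather than its expectation, can be estimated. This article gives a sharp worst-case answer in two settings: (1) least squares over an arbitrary closed set, with independent Gaussian errors of known common variance; and (2) self-stable classifiers, including minimizers of training error over any countable class, with an arbitrary data distribution and a Poisson sample size. Apart from Stein's divergence term in the first setting, and a remainder the size of an ordinary standard error, the optimism is a standard exponential variable times an observable statistic. No estimator improves on this random factor in the worst case. In the second setting, the cross-validated number of correct classifications is exactly unbiased given the fitted classifier, and a covariance identity shows how its estimate of optimism comes to be negatively correlated with the truth.

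KEY WORDS: Conditional error; Cross-validation; Degrees of freedom; Model selection; Selective inference; SURE.

## 1. INTRODUCTION

A rule $m(\cdot)$ has been fit to some data, with apparent error "err." The same fit would have expected error "Err" on a fresh dataset, and we would like to know the *optimism*

$$O=\mathrm{Err}-\mathrm{err}. \tag{1.1}$$

Covariance penalties and cross-validation are designed to estimate its expectation. Efron (2004, sec. 5 and rejoinder) found both to be negatively correlated with $O$ in simulations, and left open whether $O$ itself can be estimated. This article takes up the question for what he called *least-Q rules*, which minimize the apparent error over a collection of candidates. The collection need not be smooth, convex, or small.

Here is a simple example. We observe $n=10{,}000$ independent $N(0,1)$ variables, keep the $k=1{,}000$ largest in absolute value, and set the others to zero. Stein's (1981) unbiased risk estimate (SURE), applied formally, charges 1,000 degrees of freedom. The actual value of $O/2$ is about 4,390. The missing $2nz\varphi(z)\doteq 3{,}390$, where $z=1.645$ and $\varphi$ is the normal density, is the cost of the search.

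Local perturbations cannot detect this cost, but it leaves a trace in the data. Let $S$ be the relative gap between the smallest $|y_i|$ kept and the largest one discarded. Then $S$ is approximately exponential with mean $1/3{,}390$.

This is an instance of a general law. Let $S$ measure how far the data must be pushed, in a way that works against the fit, before the fit changes. Let $O^\circ$ be the optimism for counting error, or $O/2$ minus Stein's divergence for squared error. Sections 2 and 3 show that

$$O^\circ=\mathcal E/S+\Delta , \tag{1.2}$$

where $\mathcal E$ is exactly standard exponential and $\Delta$ is of the order of a standard error, usually $\sqrt n$. The bounds hold in finite samples, with absolute constants. Section 2 assumes Gaussian errors of known variance. Section 3 assumes a Poisson sample size and nothing about the distribution of the cases.

Section 4 uses the same theory to describe what cross-validation estimates. Section 5 shows that (1.2) cannot be improved: In the worst case, the whole dataset says no more about $O^\circ$ than a single exponential observation says about its rate. For general selection rules it may say nothing at all.

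Li (1985) showed that SURE can track realized loss, and Bellec and Zhang (2021) gave its accuracy for weakly differentiable rules. For discontinuous least squares rules, Hansen and Sokol (2014), Tibshirani (2015), and Mikkelsen and Hansen (2018) studied the expected amount that SURE misses. Tian (2020) and Oliveira, Lei, and Tibshirani (2021) estimated the error of a rule refit to noisier data, and Wainwright (2025) obtained one-sided bounds by refitting. Campi and Garatti (2023) obtained distribution-free bounds for compression schemes, in which all inessential cases can be deleted together, a property that error minimization generally lacks. Our method of proof is conditional in the manner of Fithian, Sun, and Taylor (2014) and Lee, Sun, Sun, and Taylor (2016). Reciprocal gaps like $1/S$ appear in Kivaranovic and Leeb's (2021) analysis of truncated Gaussian intervals.

## 2. SQUARED ERROR AND SURE

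Suppose that

$$\mathbf y=\boldsymbol\mu+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim N(\mathbf 0,\mathbf I_n), \tag{2.1}$$

the known variance having been scaled to 1. Let $\mathcal M$ be any nonempty closed subset of $\mathbb R^n$, not necessarily containing $\boldsymbol\mu$. Let $\widehat{\boldsymbol\mu}=m(\mathbf y)$ be a Borel choice of nearest point of $\mathcal M$, with residual vector $\mathbf r=\mathbf y-\widehat{\boldsymbol\mu}$. Then $\mathrm{err}=\|\mathbf r\|^2$, $\mathrm{Err}=n+\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|^2$, and

$$O=n+\|\boldsymbol\epsilon\|^2-2\,\mathbf r'\boldsymbol\epsilon. \tag{2.2}$$

Every nearest point is a subgradient of the finite convex function $\sup_{\mathbf u\in\mathcal M}(\mathbf u'\mathbf y-\|\mathbf u\|^2/2)$. Alexandrov's theorem says that the subdifferential of such a function is differentiable almost everywhere (Villani 2009, thm. 14.25). So at almost every $\mathbf y$, which we call *regular*, $m$ has a symmetric nonnegative definite derivative matrix $H=H(\mathbf y)$. SURE estimates the optimism by $2\operatorname{trace}(H)$.

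Now rescale the residuals,

$$\Phi_t(\mathbf y)=\widehat{\boldsymbol\mu}+t\,\mathbf r\qquad(t>0), \tag{2.3}$$

and define

$$\rho(\mathbf y)=\sup\{t:\ \widehat{\boldsymbol\mu}\text{ is a nearest point of }\mathcal M\text{ to }\Phi_t(\mathbf y)\},\qquad S=\rho-1. \tag{2.4}$$

The fit survives until the residuals have been inflated by the proportion $S$. We allow $S=\infty$, with $1/S=0$. Finally, let

$$B^2=n+\mathrm{err}+\operatorname{trace}\{(\mathbf I-H)^2\}. \tag{2.5}$$

For smooth rules, $B$ gives the usual order of SURE's standard error.

**Theorem 1.** For every $n$, $\boldsymbol\mu$, and $\mathcal M$, there is a standard exponential variable $\mathcal E$, independent of $\widehat{\boldsymbol\mu}$, such that

$$O/2=\operatorname{trace}(H)+\mathcal E/S+\Delta,\qquad \mathrm{Prob}\{|\Delta|>DB\}\le 30/D\quad\text{for all }D>0. \tag{2.6}$$

The variable $\mathcal E$ has an explicit form. Let $p$ be the density of $\mathbf y$, and for regular $\mathbf y\notin\mathcal M$ put

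$$J_t(\mathbf y)=\det\{t\mathbf I+(1-t)H\},\qquad G_t(\mathbf y)=\int_0^t J_u(\mathbf y)\,p(\Phi_u\mathbf y)\,\frac{du}{u},\qquad G(\mathbf y)=G_{\rho}(\mathbf y). \tag{2.7}$$

By the triangle inequality, $\widehat{\boldsymbol\mu}$ is the unique nearest point to $\Phi_t\mathbf y$ for $t<\rho$. For such $t$,

$$m(\Phi_t\mathbf y)=m(\mathbf y),\qquad \Phi_u(\Phi_t\mathbf y)=\Phi_{ut}\mathbf y,\qquad \rho(\Phi_t\mathbf y)=\rho(\mathbf y)/t. \tag{2.8}$$

The first identity gives $H\mathbf r=\mathbf 0$. Hence $J_u/u$ is a polynomial in $u$, and the integrals in (2.7) converge.

**Lemma.** For almost every $\mathbf y$ we have $\rho>1$, and $t\mathbf I+(1-t)H$ is positive definite for $0<t<\rho$. Given $\mathbf y\notin\mathcal M$, the ratio $G_1(\mathbf y)/G(\mathbf y)$ is uniform on $(0,1)$ and independent of $\widehat{\boldsymbol\mu}$.

This is a probabilistic form of the Steiner formula for closed sets (Hug, Last, and Weil 2004). A similar determinant-weighted pivot occurs in Taylor, Loftus, and Tibshirani (2016). We give a direct proof.

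*Proof.* We use the change-of-variables formula for an injective map that is differentiable at each point of a measurable set (Federer 1969, secs. 3.1.8 and 3.2.5).

For $t<1$, monotonicity of $m$ makes $\Phi_t$ injective, and $J_t\ge t^n$ at regular points. Also $\Phi_t$ maps $\{\rho=1\}$ into $\{\rho=1/t\}$. If $\{\rho=1\}$ had positive measure, so would uncountably many disjoint sets. Thus $\rho>1$ almost everywhere.

Take two points of $\{\rho\ge\tau\}$, $\tau>1$, with difference $\mathbf d$, and let $\mathbf e$ be the difference of their fits. Monotonicity of nearest points at their images under $\Phi_\tau$ gives $\mathbf e'\{\tau\mathbf d+(1-\tau)\mathbf e\}\ge0$, so $\|\mathbf e\|\le\tau\|\mathbf d\|/(\tau-1)$. Every $\Phi_t$ is therefore Lipschitz on $\{\rho\ge\tau\}$, and takes null subsets of $\{\rho>1\}$ to null sets.

Let $U_t=\{\rho>\max(1,t)\}$. By (2.8), $\Phi_t$ is a bijection from $U_t$ to $U_{1/t}$ with inverse $\Phi_{1/t}$, and both maps preserve null sets. So almost every $\mathbf y\in U_t$ is a regular density point of $U_t$ with a regular image. Differentiating $m\circ\Phi_t=m$ at such a point gives $H(\Phi_t\mathbf y)\{t\mathbf I+(1-t)H\}=H$. It follows that for all $u$,

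$$\{u\mathbf I+(1-u)H(\Phi_t\mathbf y)\}\{t\mathbf I+(1-t)H\}=ut\,\mathbf I+(1-ut)H. \tag{2.9}$$

If $t>1$, the choice $u=1/t$ shows that $t\mathbf I+(1-t)H$ is the inverse of a positive definite matrix. Positive definiteness is clear for $t\le1$. Using rational $t$ and linearity in $t$, we get it on all of $(0,\rho)$.

Taking determinants in (2.9) gives, for almost every pair $(\mathbf y,t)$ with $\mathbf y\notin\mathcal M$ and $t<\rho$,

$$G(\Phi_t\mathbf y)=G(\mathbf y)/J_t(\mathbf y),\qquad G_1(\Phi_t\mathbf y)=G_t(\mathbf y)/J_t(\mathbf y). \tag{2.10}$$

Given $\mathbf y\notin\mathcal M$, draw $t\in(0,\rho)$ from the distribution function $G_t(\mathbf y)/G(\mathbf y)$. The pair $(\mathbf y,t)$ has probability element

$$\frac{p(\mathbf y)\,p(\Phi_t\mathbf y)\,J_t(\mathbf y)}{G(\mathbf y)}\;d\mathbf y\,\frac{dt}{t},\qquad \mathbf y\in U_t\setminus\mathcal M. \tag{2.11}$$

Change variables to $\mathbf y^*=\Phi_t\mathbf y$ and $t^*=1/t$. We have $J_t(\mathbf y)\,d\mathbf y=d\mathbf y^*$ and, by (2.10), $G(\mathbf y)=G(\mathbf y^*)/J_{t^*}(\mathbf y^*)$. So (2.11) keeps its form, and $\mathbf y^*$ has the same distribution as $\mathbf y$. But $m(\mathbf y^*)=m(\mathbf y)$, while $G_1(\mathbf y^*)/G(\mathbf y^*)=G_t(\mathbf y)/G(\mathbf y)$ is uniform given $\mathbf y$. ∎

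*Proof of Theorem 1.* Almost everywhere on $\mathcal M$ we have $\mathbf r=\mathbf 0$, $H=\mathbf I$, and $S=\infty$. There we take $\mathcal E$ to be an independent exponential variable, and $\Delta=(\|\boldsymbol\epsilon\|^2-n)/2$. Elsewhere we take $\mathcal E=-\log(G_1/G)$, which has the required distribution by the lemma.

Fix $\mathbf y\notin\mathcal M$ as in the lemma, and let $h_1,\dots,h_{n-1}$ be the eigenvalues of $H$ on the orthogonal complement of $\mathbf r$. The integrand of (2.7) is proportional to $e^{-V(t)}$, where

$$V(t)=\tfrac12\|\boldsymbol\epsilon+(t-1)\mathbf r\|^2-\sum_{i=1}^{n-1}\log\{1+(t-1)(1-h_i)\}. \tag{2.12}$$

This function is convex on $(0,\rho)$, with $-V'(1)=n-1-\operatorname{trace}(H)-\mathbf r'\boldsymbol\epsilon$. Since $|1-h_i|\le B$, we have $V''(t)\le4B^2$ when $|t-1|\le1/(2B)$.

Put $x=B(t-1)$, $a=-V'(1)/B$, and $g=BS$. By (2.2),

$$\Delta=(\|\boldsymbol\epsilon\|^2-n)/2+1+B(a-\mathcal E/g). \tag{2.13}$$

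The integrand is now proportional to $e^{ax-\psi(x)}$ on $(-B,g)$, where $\psi$ is convex and nonnegative, and $\psi(x)\le2x^2$ for $|x|\le1/2$ in this interval. Call its integrals over negative and positive $x$ respectively $I_-$ and $I_+$, so that $e^{\mathcal E}=1+I_+/I_-$.

If $a>0$, let $g_0=\min(g,1/2)$. Then $I_-\le1/a$ and $I_+\ge e^{-2g_0^2}(e^{ag_0}-1)/a$, giving $\mathcal E\ge ag_0-2g_0^2$. Therefore

$$a-\mathcal E/g\le1+2\mathcal E, \tag{2.14}$$

which is trivially true for $a\le0$ as well.

For the other direction, let $b=\max(a,4)$. Because $1-4x^2$ is negative beyond $x=1/2$,

$$I_-\ge\int_0^\infty e^{-bx}(1-4x^2)\,dx=\frac1b-\frac8{b^3}\ge\frac1{b+4}.$$

A log-concave density has a log-concave distribution function, so $\mathcal E/g\le1/I_-\le\max(a,0)+8$. If $a<0$, then also $I_+\le1/|a|$, and so $\mathcal E\le I_+/I_-\le8/|a|$. In either case

$$\mathcal E/g-a\le8+8/\mathcal E. \tag{2.15}$$

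Let $X=|\|\boldsymbol\epsilon\|^2-n|/(2\sqrt n)$, which has mean at most $2^{-1/2}$. Together (2.13)–(2.15) give $|\Delta|/B\le9+8/\mathcal E+2\mathcal E+X$. We may assume that $D\ge30$. Then $|\Delta|>DB$ requires either $8/\mathcal E>D/2$ or $2\mathcal E+X>D/5$. These events have probabilities at most $16/D$ and $14/D$. ∎

*Remark A.* The pivot $G_1/G$ depends on $\boldsymbol\mu$ only through the scalar $\mathbf r'\boldsymbol\epsilon$, and does so monotonically. Inverting it gives an exact confidence interval for $\mathbf r'\boldsymbol\epsilon$. Combined with chi-squared limits for $\|\boldsymbol\epsilon\|^2$ in (2.2), this yields conservative finite-sample intervals for Err.

*Remark B.* The value of $S$ can be found by bisection, at one refit per step. If $\mathcal M$ is convex, then $S=\infty$ and (2.6) reduces to SURE. For best-subset regression of a given size, with any design, $H$ is a projection and $B^2\le2n+\mathrm{err}$. Theorem 1 does not cover rules defined by a penalty in place of a constraint.

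## 3. COUNTING ERROR

The classification version of (1.2) needs no parametric model. The training set is

$$\mathbf v=\{v_1,\dots,v_N\},\qquad v_i=(x_i,y_i)\overset{\text{iid}}{\sim}F,\qquad N\sim\text{Poisson}(n), \tag{3.1}$$

with $F$ arbitrary and $N$ independent of the cases. A measurable rule $\widehat f=m(\mathbf v)$, ignoring the order of the cases, chooses from a countable collection of classifiers. Following remark I of Efron (2004), but applying the condition to the whole classifier, we call $m$ *self-stable* if

$$m(\mathbf v\cup\{v\})=m(\mathbf v)\quad\text{whenever }m(\mathbf v)\text{ classifies }v\text{ correctly}. \tag{3.2}$$

Suppose that $m$ minimizes the number of training errors plus a fixed penalty, with ties broken in a fixed order. A new case that the winner classifies correctly leaves its criterion unchanged and lowers nobody else's, so (3.2) holds. Examples include optimal classification trees, optimal cutpoints, and the choice of the best of many models on a common benchmark.

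It is convenient to count successes. Let $T$ be the number of training cases that $\widehat f$ classifies correctly, and let $\alpha(\widehat f)$ be its accuracy under $F$. Define

$$A=n\,\alpha(\widehat f),\qquad O=T-A, \tag{3.3}$$

so that $A$ is the expected number of successes on a fresh dataset. The optimism computed from error rates, $T-N\alpha(\widehat f)$, differs from $O$ by at most $|N-n|$.

Give each training case an independent standard exponential lifetime. Delete the cases that $\widehat f$ classifies *correctly* as they expire, always keeping the others, and refit after each deletion. Define

$$S=\text{time at which the fit first changes},\qquad K=\text{number of correct cases left just before time }S. \tag{3.4}$$

If the fit never changes, set $S=\infty$ and $K=0$.

**Theorem 2.** Assume (3.1) and (3.2). Given $(\widehat f,K)$, the count $T$ has the Poisson$(A)$ distribution truncated to $\{T\ge K\}$. Moreover, there is a standard exponential variable $\mathcal E$, independent of $(\widehat f,K)$, such that

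$$O=\mathcal E/S+\Delta,\qquad E\{\Delta^2\mid\widehat f,K\}\le3A\le3n. \tag{3.5}$$

*Proof.* Fix a classifier $f$. We may assume that $\alpha(f)>0$, since otherwise $T=K=A=0$ when $f$ is chosen. Split the training set into the cases $\mathbf w$ that $f$ misclassifies and the rest, $u_1,\dots,u_{T_f}$, listed in order of decreasing lifetime. Extend this list to an infinite iid sequence from $F$ conditioned on $f$ being correct.

By the splitting property of Poisson samples, $(\mathbf w,u_1,u_2,\dots)$ is independent of $T_f$ and of the ordered lifetimes of the correct cases. The number $T_f(s)$ of those lifetimes exceeding $s$ is Poisson with mean $n\alpha(f)e^{-s}$. Let

$$K_f=\min\{k\ge0:\ m(\mathbf w\cup\{u_1,\dots,u_k\})=f\}, \tag{3.6}$$

with $K_f=\infty$ if there is no such $k$. Self-stability implies that the equality in (3.6) holds for *all* $k\ge K_f$. Therefore

$$\{\widehat f=f,\ K=k\}=\{K_f=k,\ T_f\ge k\}.$$

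Since $K_f$ is independent of $T_f$, the first assertion follows.

If $K=0$, take an independent $\mathcal E$. Then $\Delta=O$ has conditional mean square $A$. Suppose that $K\ge1$, and write $\Gamma(\lambda)=\mathrm{Prob}\{\text{Poisson}(\lambda)\ge K\}$. On the event above, $S>s$ exactly when $T_f(s)\ge K$, so

$$\mathrm{Prob}\{S>s\mid\widehat f,K\}=\Gamma(Ae^{-s})/\Gamma(A). \tag{3.7}$$

Let $\pi(\lambda)$ be the mass at $K$ of the truncated Poisson$(\lambda)$ distribution, and let $\bar T(\lambda)$ be its mean. Differentiation shows that $S$ has hazard rate

$$h(s)=K\pi(\lambda)=\bar T(\lambda)-\lambda\qquad\text{at }\lambda=Ae^{-s}. \tag{3.8}$$

In particular,

$$h(0)=\Omega\equiv E\{O\mid\widehat f,K\}. \tag{3.9}$$

Now $\pi$ is decreasing, since $1/\pi$ is a power series with positive coefficients, and $\bar T$ is increasing. So (3.8) gives

$$\Omega\le h(s)\le\Omega+As,\qquad \operatorname{var}(T\mid\widehat f,K)=A\,\bar T'(A)\le A. \tag{3.10}$$

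The cumulative hazard $\mathcal E=\int_0^Sh(s)\,ds$ is standard exponential given $(\widehat f,K)$. By (3.10),

$$0\le\mathcal E/S-\Omega\le\min(\mathcal E/S,\ AS/2)\le(A\mathcal E/2)^{1/2}.$$

Hence $\Delta=(O-\Omega)-(\mathcal E/S-\Omega)$ has conditional root mean square at most $(1+2^{-1/2})\sqrt A$, which is less than $\sqrt{3A}$. ∎

Thus the training set behaves like a test set whose score has been truncated from below. However elaborate the search, its effect on the score is summarized by one observable integer.

*Remark C.* Because the equality in (3.6) is monotone in $k$, binary search finds $K$ and $S$ in $\lceil\log_2(T+1)\rceil$ refits. When $n$ is known, inverting the truncated Poisson distribution gives finite-sample confidence intervals for $\alpha(\widehat f)$, valid conditionally on $\widehat f$.

*Remark D.* Theorem 2 is not claimed for a fixed sample size. If $n_0$ cases are available, we can set $n=n_0-\{2n_0\log(1/\delta)\}^{1/2}$, draw $N\sim\text{Poisson}(n)$, and train on $N$ of them. The Poisson tail bound gives $\mathrm{Prob}\{N>n_0\}\le\delta$, so unconditional coverage probabilities change by at most $\delta$. Only about $\sqrt{n_0}$ cases, up to the logarithmic factor, are set aside.

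## 4. WHAT CROSS-VALIDATION ESTIMATES

Cross-validation is usually regarded as estimating error averaged over training sets. Bates, Hastie, and Tibshirani (2024) made this precise for ordinary least squares. Self-stable classifiers behave differently.

Let $\mathbf v_{(i)}$ be the training set without case $i$, and let $C$ count the cases $v_i$ that $m(\mathbf v_{(i)})$ classifies correctly. The cross-validation estimate of optimism is

$$\widetilde O=T-C. \tag{4.1}$$

**Theorem 3.** Assuming (3.1) and (3.2),

$$E\{C\mid\widehat f\,\}=A, \tag{4.2}$$

and, with $\Omega\ge0$ as in (3.9),

$$\operatorname{cov}(\widetilde O,O)=\operatorname{var}(\Omega)-E\{\Omega\,(T-K)\}. \tag{4.3}$$

*Proof.* By (3.2), case $i$ contributes to $C$ exactly when $\widehat f$ classifies it correctly and $m(\mathbf v_{(i)})=\widehat f$. So $\widetilde O$ counts the correctly classified cases whose deletion changes the fit. For $T\ge1$, we have $T=K$ exactly when the first case to be deleted is one of these. Therefore

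$$\widetilde O=E\{O^*\mid\mathbf v\},\qquad O^*=T\cdot1\{T=K\}. \tag{4.4}$$

By (3.8), $E\{O^*\mid\widehat f,K\}=K\pi(A)=\Omega$. Thus $E\{\widetilde O\mid\widehat f\,\}=E\{O\mid\widehat f\,\}$, which is (4.2).

Since $O$ is a function of $\mathbf v$, we have $\operatorname{cov}(\widetilde O,O)=\operatorname{cov}(O^*,O)$. Given $(\widehat f,K)$, both $O^*$ and $O$ have mean $\Omega$, and their covariance is $K\pi(A)\{K-\bar T(A)\}$. The law of total covariance gives (4.3). ∎

Formula (4.4) exhibits cross-validation as the Rao–Blackwellization of a single random deletion. Between the strata defined by $(\widehat f,K)$, that estimate follows the optimism without bias. Within a stratum it moves the wrong way, being positive only when $O$ takes its smallest possible value. The reason is that a lucky training score makes the fit both more optimistic and harder to dislodge.

The sign of (4.3) depends on which effect is larger. For pure noise and a fixed sample size, the covariance is never positive.

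**Theorem 4.** Fix $n$ and $x_1,\dots,x_n$, and let all labels, past and future, be independent fair signs, so that $O=T-n/2$. If $m$ minimizes the unpenalized number of errors over any fixed collection of classifiers, then $\operatorname{cov}(\widetilde O,O)\le0$. Equality holds only if $T$ is an affine function of the labels.

*Proof.* Let $d_i$ be the value of $T$ at $y_i=1$ minus its value at $y_i=-1$, and let $\widetilde y_i$ be the cross-validated prediction. If all the minimizers for $\mathbf v_{(i)}$ agree at $x_i$, then $d_i=\widetilde y_i$. Otherwise $d_i=0$. In both cases $\widetilde y_id_i=d_i^2$.

Expand $T=\sum_I\beta_I\prod_{i\in I}y_i$ over the subsets $I$ of $\{1,\dots,n\}$. Since $C=\sum_i(1+\widetilde y_iy_i)/2$,

$$\operatorname{cov}(C,T)=\tfrac14\sum_iE\{d_i^2\}=\sum_I|I|\,\beta_I^2.$$

Subtracting this from $\operatorname{var}(T)$ gives

$$\operatorname{cov}(\widetilde O,O)=-\sum_{|I|\ge2}(|I|-1)\,\beta_I^2. \tag{4.5}$$

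Both assertions follow. ∎

The right side of (4.5) is minus the slack in the Efron–Stein (1981) inequality for $T$.

*Remark E.* Result (4.2) has a converse. Suppose that, for some rule, a statistic $Z(\mathbf v)$ satisfies $E\{Z\mid\widehat f\,\}=A$ for all $n$ and $F$. For every rule and bounded function $\phi$, Poisson sampling gives

$$E\{A\,\phi(\widehat f)\}=E\sum_i1\{m(\mathbf v_{(i)})\text{ is correct on }v_i\}\,\phi(m(\mathbf v_{(i)})).$$

Independent Poisson counts on a finite support form a complete family, so this sum equals $Z\phi(\widehat f)$ for every dataset. Taking $\phi=1$ gives $Z=C$. Taking $\phi$ to be the indicator of any classifier other than the one fitted to that dataset gives (3.2). So only self-stable rules admit a conditionally unbiased estimate, and it must be cross-validation.

*Remark F.* The cross-validated rate $C/N$, with $0/0=0$, differs from $C/n$ by at most $|N-n|/n$. Its conditional bias therefore has root mean square at most $n^{-1/2}$. Unbiasedness does not imply small variance; see Nachum, Urbanke, and Weinberger (2026). Theorems 3 and 4 concern counting error, and do not cover the deviance simulation in Efron's figure 9.

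## 5. A LOWER BOUND

It is natural to ask whether a better statistic than $S$ could remove the factor $\mathcal E$. Write $O^\circ=O/2-\operatorname{trace}(H)$ in the setting of Section 2. In the setting of Section 3 write $O^\circ=O$ and $B=\sqrt n$. Consider statements that locate $O^\circ$ within a factor $R>1$, allowing $D$ standard errors of slack:

$$Z-DB\le O^\circ\le RZ+DB, \tag{5.1}$$

where $Z\ge0$ is a statistic. Define

$$\gamma(R)=\max_{z>0}\,\mathrm{Prob}\{z\le\mathcal E\le Rz\}=(1-1/R)\,R^{-1/(R-1)}. \tag{5.2}$$

By Theorems 1 and 2, the choice $Z=(\log R)/\{(R-1)S\}$ makes (5.1) true with probability at least $\gamma(R)-30/D$, for every rule and distribution that they cover. Table 1 gives some values.

*Table 1. Best Worst-Case Probability of Locating the Optimism Within a Factor R, for Large D*

| $R$ | 2 | 5 | 10 | 50 | 100 |
|---|---|---|---|---|---|
| $\gamma(R)$ | .250 | .535 | .697 | .905 | .945 |

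**Theorem 5.** Fix $R>1$, $D>0$, and $\eta>0$. In each of the two settings there is a value of $n$, and a least-Q rule with finitely many candidates, such that every statistic $Z$ satisfies

$$\inf\mathrm{Prob}\{(5.1)\text{ holds}\}\le\gamma(R)+\eta. \tag{5.3}$$

The infimum is over $\boldsymbol\mu$ or $F$, and $Z$ may be randomized and may use full knowledge of the rule. There is also a value of $n$, and a rule selecting among finitely many candidates by another criterion, for which the infimum is at most $\eta$.

*Proof.* We use $M$ candidates and unknown parameters $c_1,\dots,c_M$ in an interval $[\ell,L]$. These are held fixed as $n\to\infty$. Let $\hat\jmath$ be the index selected.

For squared error, the candidates are $\sqrt n$ times the first $M$ coordinate vectors. Take $\mu_j=-c_j$ for $j\le M$, and $\mu_j=0$ otherwise. Put $Y_j=y_j$ and $b_n=\sqrt n$. Here $H=0$ almost everywhere for both rules used below, and

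$$O^\circ=\sqrt n\,\epsilon_{\hat\jmath}-\boldsymbol\mu'\boldsymbol\epsilon+(n-\|\boldsymbol\epsilon\|^2)/2.$$

For counting error, the label is a fair sign and there are $M$ binary features. Given the label, feature $j$ agrees with it with probability $(1-c_j/\sqrt n)/2$, independently across $j$. Candidate $j$ predicts by feature $j$, with $T_j$ training successes. Put $Y_j=(2T_j-N)/\sqrt n$ and $b_n=\sqrt n/2$, so that

$$O^\circ=b_n\{c_{\hat\jmath}+Y_{\hat\jmath}+(N-n)/\sqrt n\}.$$

In both cases the least-Q rule maximizes $Y_j$, and the $Y_j$ converge in distribution to independent $N(-c_j,1)$ variables. Also $B/b_n\to2$ in probability, and

$$O^\circ/b_n=c_{\hat\jmath}+Y_{\hat\jmath}+\xi_n, \tag{5.4}$$

where $\xi_n$ is asymptotically normal with mean 0 and variance at most 1. Finally, the likelihood of the complete data is proportional to

$$\exp\Big\{-\sum_j(c_jY_j+c_j^2/2)+o_p(1)\Big\}, \tag{5.5}$$

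uniformly on $[\ell,L]^M$. This is exact in the Gaussian case, and follows by expanding the binomial log-likelihoods in the other.

Fix a small $\delta>0$, and put $D'=3D+1+\delta^{-1/2}$ and $\ell=D'/\delta$. With limiting probability at least $1-\delta$ we have $|\xi_n|\le\delta^{-1/2}$ and $B\le3b_n$. If also $|Y_{\hat\jmath}|\le1$, then (5.1), (5.4), and $D'\le\delta c_{\hat\jmath}$ imply

$$\frac{Z/b_n}{1+\delta}\le c_{\hat\jmath}\le\frac{RZ/b_n}{1-\delta}. \tag{5.6}$$

The endpoints have ratio $R_\delta=R(1+\delta)/(1-\delta)$. It remains to find a prior under which such an interval is unlikely to contain $c_{\hat\jmath}$.

Let the $c_j$ be independent with density $e^{c^2/2}/\kappa$ on $[\ell,L]$, where $\kappa$ is the normalizing constant. By (5.5), the posterior distribution of $c_{\hat\jmath}$ is within $o_p(1)$ in total variation of the density proportional to

$$e^{-cY_{\hat\jmath}},\qquad \ell\le c\le L. \tag{5.7}$$

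Take $M=\lceil\delta^2\kappa\sqrt{2\pi}\,\rceil$. For large $L$, the number $\theta=M/(\kappa\sqrt{2\pi})$ lies between $\delta^2$ and $2\delta^2$. In the Gaussian limit, the expected number of $Y_j$ exceeding $x>0$ is

$$\Lambda(x)=\theta\int_x^\infty e^{-u^2/2}\,\frac{e^{-\ell u}-e^{-Lu}}{u}\,du. \tag{5.8}$$

We have $\Lambda(\delta/\ell)\le2\delta^2\int_\delta^\infty e^{-u}u^{-1}du\le2\delta$. By Fatou's lemma, $\Lambda(1/(\delta L))\to\infty$ as $L\to\infty$. The maximum exceeds $x$ with probability between $1-e^{-\Lambda(x)}$ and $\Lambda(x)$. So we can fix $L$ such that

$$1/(\delta L)<Y_{\hat\jmath}<\delta/\ell \tag{5.9}$$

with limiting probability at least $1-3\delta$.

On (5.9), the exponential distribution with rate $Y_{\hat\jmath}$ gives $[\ell,L]$ probability at least $e^{-\delta}-e^{-1/\delta}\ge1-2\delta$. Hence (5.7) gives every interval of ratio $R_\delta$ probability at most $\gamma(R_\delta)/(1-2\delta)$. The probability of (5.1), averaged over the prior, is therefore at most

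$$\gamma(R_\delta)/(1-2\delta)+4\delta+o(1),$$

uniformly in $Z$. Choosing $\delta$ small and then $n$ large proves (5.3).

For the last assertion, let $\hat\jmath$ minimize $|Y_j|$, and take the prior density proportional to $e^{c^2/2}/c$. Given $L$, choose $M$ so large that $|Y_{\hat\jmath}|<1/L$ with limiting probability at least $1-\delta$. The limiting posterior density is proportional to $e^{-cY_{\hat\jmath}}/c$. On that event it gives (5.6) probability at most $e\log R_\delta/\log(L/\ell)$, which is less than $\delta$ for large $L$. The averaged probability of (5.1) is then at most $3\delta+o(1)$. ∎

*Remark G.* Theorem 5 is a worst-case statement. In its examples the optimism is an arbitrarily large multiple of the standard error, but a vanishing fraction of $n$. It does not rule out better estimates for particular rules, or when the optimism is of order $n$.

## 6. SUMMARY

Both settings use a perturbation that works against the fit: inflating its residuals, or deleting the cases that it gets right. Here are the main conclusions.

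- For Gaussian least squares over any closed set, SURE misses $2\mathcal E/S$ of the realized optimism, up to a standard error.
- For a self-stable classifier under Poisson sampling, the realized optimism is $\mathcal E/S$ up to $O_p(\sqrt n)$, whatever the distribution and however large the countable collection of candidates.
- In both settings the exponential factor is the best possible in the worst case. For general selection rules, no fixed factor can be guaranteed with any fixed positive probability.
- Under Poisson sampling, the cross-validated success count is conditionally unbiased for all distributions exactly when the rule is self-stable. Its optimism estimate has a covariance with the truth that splits into a nonnegative part between strata and a nonpositive part within them.
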